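# Robust Maximum Likelihood and the Best Breakdown Point in the Light-Tailed Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least median and trimmed likelihood estimators, applied to a suitably weighted likelihood, are shown to have the highest finite-sample breakdown point that any estimator can have uniformly in the parameter. The model must satisfy a uniform light-tail envelope condition on a parameter space of bounded geometry, as every closed unbounded family of normal laws does. If it is also a transformation model with constant Jacobians, an explicit weight matches any equivariant estimator at almost every sample. For unimodular groups this weight is constant.

## 1 Introduction

Neykov and Neytchev (1990) proposed two ways of protecting maximum likelihood against outliers in a general parametric family. One minimizes an order statistic of the negative log-densities (LME), the other a trimmed sum of them (LTE). Vandev (1993) bounded their breakdown points from below by means of an index of fullness. Vandev and Neykov (1993) found the index $p+1$ for the $p$-variate normal family, where the two estimators become the minimum volume ellipsoid (MVE) and the minimum covariance determinant (MCD) estimators. The method has since been applied family by family; see Vandev and Neykov (1998) and Müller and Neykov (2003).

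Whether another estimator could do better is a separate question. Upper bounds for equivariant estimators were given by Rousseeuw (1984) for regression, by Davies (1987) for scatter, and by Davies and Gather (2005) for general groups. The last authors also argued that without a group the question loses its interest, since a breakdown point of one is then easy to reach. As far as we know, agreement of the upper and lower bounds has been established only in particular models.

In this paper we show that the agreement is a general property of the likelihood principle. We work under conditions (A) and (B) of section 2, which require bounded geometry and uniformly light tails.

Section 3 uses no group. In place of equivariance we ask that the error be bounded in probability uniformly over the model. Let $d$ be the smallest number of clean observations from which this is possible. Then $m$ outliers among $n$ observations can be withstood if and only if $n\ge 2m+d$. In that case LME and LTE withstand them, once the likelihood is multiplied by a weight that depends only on the model.

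Section 4 treats transformation models with constant Jacobians. With the modular function of the group as weight, LME and LTE match any equivariant estimator at almost every sample. The fixed-point bound of Davies and Gather turns out to be attainable for all algebraic groups of affine maps, but not for all closed groups. Section 5 returns to MVE and MCD and shows that the weight cannot always be omitted.

The results concern breakdown of the whole parameter. They do not address the size of the bias, or the breakdown of location alone when scatter is a nuisance.

Several ingredients are borrowed. Uniformity over the model is used for population bias by Donoho and Liu (1988) and He and Simpson (1993). Inequality (1) is the classical argument of mixing two samples. The Haar integrals of section 4 are familiar from the Hopf decomposition (Aaronson, 1997) and from invariant Bayesian inference (Eaton, 1989). The averaging in Theorem 2(c) is that of Hunt and Stein (see Bondar and Milnes, 1981).

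## 2 Definitions and notations

The observations lie in a standard Borel space $E$ with a $\sigma$-finite measure $\lambda$. The parameter lies in a metric space $(\Theta,\rho)$. The law $P_\theta$ has a positive density $\psi(x,\theta)$, Borel in $x$ and continuous in $\theta$. For $0<t\le1$ put

$$s(\theta)=\sup_x\psi(x,\theta),\qquad u=\psi/s,\qquad \psi_t=s\,u^t,\qquad e_t(x,\theta)=\sup_{\rho(\eta,\theta)\le1}\psi_t(x,\eta).$$

Since $u\le 1$, both $\psi_t$ and $e_t$ increase as $t$ decreases. The following conditions are assumed throughout.

**(A)** $\Theta$ is unbounded and its closed balls are compact. For each $r$ there is $V(r)<\infty$ such that no ball of radius $r$ contains more than $V(r)$ points at mutual distances at least $1/2$.

**(B)** The function $s$ is finite and continuous. For each $t$, the variables $e_t(X,\theta)/\psi(X,\theta)$ with $X\sim P_\theta$ are uniformly integrable over $\theta\in\Theta$.

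In particular $C_t=\sup_\theta\int e_t(x,\theta)\,d\lambda$ is finite. We fix a maximal set $\Gamma\subset\Theta$ of points at mutual distances at least $1/2$. It is countable, and every parameter is within $1/2$ of it.

For example, give the nondegenerate normal laws on $\mathbb R^p$ the Fisher–Rao distance. Affine maps act transitively by isometries, so (A) holds. The variable in (B) has a law free of $\theta$, and its mean is finite because $e_t(x,\theta)\le Ce^{-c|x|^2}$ for fixed $\theta$. Both conditions pass to every closed unbounded subfamily. The same applies to elliptical families whose generating density is positive, continuous and decreases faster than any power.

**Definition 1.** An *estimator* assigns to each $y\in E^n$ a set $T(y)\subset\Theta$, so that ties are kept. Its error at $\theta$ is $\sup_{\eta\in T(y)}\rho(\eta,\theta)$, taken to be infinite if $T(y)$ is empty. The error must be Borel in $y$. Given $m\ge0$, let $b(x,\theta)$ be the supremum of the error over all $y$ that differ from $x$ in at most $m$ places. The estimator *withstands $m$ replacements at $x$* if $b(x,\theta)<\infty$. It withstands them *uniformly* if

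$$\lim_{R\to\infty}\ \sup_\theta P_\theta^n\{b(X,\theta)>R\}=0 .$$

The *index* $d$ of the model is the least $n\ge1$ for which some estimator uniformly withstands $0$ replacements. If there is no such $n$, then $d=\infty$.

The sets $\{x:b(x,\theta)>R\}$ are analytic, hence universally measurable. If $m$ is the largest number of replacements withstood, the breakdown point is $(m+1)/n$. A constant estimator withstands any number of replacements at every sample, but it does not do so uniformly.

**Definition 2.** Let $w$ be a positive continuous function on $\Theta$. For $n>2m$ put

$$k=n-m,\qquad j=n-2m,\qquad \ell(x,\theta)=-\ln\psi(x,\theta)-\frac1j\ln w(\theta).$$

The estimator $\mathrm{LME}_w(k)$ is the set of minimizers of the $k$-th smallest of $\ell(y_1,\theta),\dots,\ell(y_n,\theta)$. The estimator $\mathrm{LTE}_w(k)$ is the set of minimizers of the sum of the $k$ smallest.

For $w=1$ these are the usual $\mathrm{LME}(k)$ and $\mathrm{LTE}(k)$. The total penalty in the trimmed sum has coefficient $k/j$, which stays bounded when $m/n$ stays away from $1/2$. Both estimators satisfy the Borel requirement, because minima of the criteria over compact balls and shells are Borel in $y$.

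Following Vandev (1993), a finite set of functions is *$j$-full* if the maximum of any $j$ of them has compact sublevel sets. Finally, for $z\in E^j$ we write

$$H_t(z,\theta)=w(\theta)\prod_{i=1}^j\psi_t(z_i,\theta).$$

Thus $H_1$ is the weighted likelihood of $z$.

## 3 Basic Result

**THEOREM 1.** Assume (A) and (B).

(a) If $n<2m+d$, no estimator uniformly withstands $m$ replacements.

(b) If $d<\infty$, there is a weight $w$, depending only on the model, with the following property. Whenever $j=n-2m\ge d$, the functions $\ell(x_i,\cdot)$ are $j$-full with probability one, and both $\mathrm{LME}_w(n-m)$ and $\mathrm{LTE}_w(n-m)$ uniformly withstand $m$ replacements.

Consequently, for $n\ge d$ the best uniform breakdown point is $\lfloor (n-d+2)/2\rfloor/n$, and both weighted estimators attain it.

The proof rests on three lemmas and one observation. If $x$ and $x'$ differ in at most $2m$ places, some $y$ differs from each in at most $m$ places. Hence, for any estimator,

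$$(1)\qquad \rho(\theta,\theta')\le b(x,\theta)+b(x',\theta').$$

**LEMMA 1.** Let $T$ be an estimator and $j=n-2m\ge1$. For each $\theta$ there is a Borel function $r(\cdot,\theta)$ on $E^j$ such that

(i) if $r(z,\theta)<M$, then $z$ extends to a sample $x$ with $b(x,\theta)<M$;

(ii) $r((x_1,\dots,x_j),\theta)\le b(x,\theta)$ for almost all $x$.

If $T$ uniformly withstands $m$ replacements, there is a Borel map $S:E^j\to\Theta$ with $\sup_\theta P^j_\theta\{\rho(S,\theta)>R\}\to0$ as $R\to\infty$.

*Proof:* Choose a Borel function that is everywhere at least $b(\cdot,\theta)$ and equals it almost everywhere. Let $r(\cdot,\theta)$ be its essential infimum over the last $2m$ coordinates. Then (i) is immediate. Fubini's theorem gives (ii) and shows that $r$ is Borel.

By (i) and (1), $\rho(\zeta,\zeta')\le r(z,\zeta)+r(z,\zeta')$ for all $z$. Enumerate $\Gamma$, and let $S(z)$ be its first point with

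$$r(z,S(z))\le \inf_{\zeta\in\Gamma}r(z,\zeta)+1.$$

Given $\theta$, choose $\zeta\in\Gamma$ within $1/2$ of it. For almost all $x$, with $z=(x_1,\dots,x_j)$,

$$\rho(S(z),\zeta)\le 2r(z,\zeta)+1\le 2b(x,\zeta)+1\le 2b(x,\theta)+2 .$$

This proves the last assertion. **Q.E.D.**

The next lemma is the main step. It turns an arbitrary estimator into a weight for the likelihood.

**LEMMA 2.** If $d<\infty$, there is a positive continuous $w$ such that, for all $j\ge d$, $t\in(0,1]$ and $c>0$,

$$(2)\qquad \lim_{R\to\infty}\ \sup_\theta P_\theta^j\Big\{\sup_{\rho(\eta,\theta)>R}H_t(Z,\eta)\ge c\,H_1(Z,\theta)\Big\}=0 .$$

*Proof:* Let $S:E^d\to\Theta$ be given by Lemma 1 with $n=d$ and $m=0$. Let $Q_{\eta,t}$ be the measure on $E^d$ with density $\prod_i e_t(z_i,\eta)$. Its density with respect to $P_\eta^d$ is a product of $d$ independent variables from (B). Such products are again uniformly integrable. Therefore

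$$\tau_t(R)=\sup_\eta Q_{\eta,t}\{\rho(S,\eta)>R\}\longrightarrow0\qquad(R\to\infty).$$

For $\nu=1,2,\dots$ choose $R_\nu$ with $V(\nu)\,\tau_{1/\nu}(R_\nu-\nu)\le4^{-\nu}$. Define a matrix indexed by $\Gamma$:

$$q_\nu(\eta,\zeta)=Q_{\eta,1/\nu}\{\rho(S,\zeta)\le\nu\}\ \mathbf 1\{\rho(\eta,\zeta)>R_\nu\}.$$

A given $z$ contributes to at most $V(\nu)$ entries of row $\eta$, and only if $\rho(S(z),\eta)>R_\nu-\nu$. So the row sums of $q_\nu$ are at most $4^{-\nu}$. Those of $q=\sum_\nu2^{\nu-1}q_\nu$ are then at most $1/2$.

Take a strictly positive probability vector $\pi_0$ on $\Gamma$ and put $\pi=\sum_{l\ge0}\pi_0q^l$. This vector is positive and summable, and $\pi q\le\pi$. It follows that

$$(3)\qquad \sum_{\eta\in\Gamma}\pi(\eta)\,q_\nu(\eta,\zeta)\le2^{1-\nu}\pi(\zeta)\qquad\text{for all }\nu\text{ and }\zeta .$$

Now define

$$w(\theta)=\sum_{\zeta\in\Gamma}\pi(\zeta)\,(1-\rho(\theta,\zeta))^+ .$$

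The sum is locally finite, and $w$ is positive and continuous.

Fix $j\ge d$, $t$, $\theta$ and $\nu\ge1/t$. Choose $\zeta\in\Gamma$ within $1/2$ of $\theta$, so that $\pi(\zeta)\le2w(\theta)$. Suppose $\rho(\eta',\theta)>R_\nu+2$. Every $\eta\in\Gamma$ that contributes to $w(\eta')$ then satisfies $\rho(\eta,\zeta)>R_\nu$ and $\psi_t(\cdot,\eta')\le e_t(\cdot,\eta)$. Hence

$$\sup_{\rho(\eta',\theta)>R_\nu+2}H_t(z,\eta')\ \le\ F(z):=\sum_{\eta\in\Gamma,\ \rho(\eta,\zeta)>R_\nu}\pi(\eta)\prod_{i=1}^je_t(z_i,\eta).$$

Let $A=\{z\in E^j:\rho(S(z_1,\dots,z_d),\zeta)\le\nu\}$. Integrate out the last $j-d$ coordinates, and use $e_t\le e_{1/\nu}$ in the others. By (3),

$$\int_AF\,d\lambda^j\le C_t^{\,j-d}\,2^{1-\nu}\pi(\zeta)\le C_t^{\,j-d}\,2^{2-\nu}w(\theta).$$

The density of $P^j_\theta$ is $H_1(\cdot,\theta)/w(\theta)$. For $R\ge R_\nu+2$, the probability in (2) is therefore at most

$$P_\theta^d\{\rho(S,\theta)>\nu-\tfrac12\}+C_t^{\,j-d}\,2^{2-\nu}/c .$$

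This tends to zero as $\nu\to\infty$, uniformly in $\theta$. **Q.E.D.**

The last lemma is a quantitative form of the counting argument of Vandev (1993).

**LEMMA 3.** Let $w$ be any weight, and let $y$ differ from $x$ in at most $m$ places. Suppose that the criterion of $\mathrm{LME}_w(k)$, or that of $\mathrm{LTE}_w(k)$, computed from $y$, is no larger at $\eta$ than at $\theta$. Then for some set $I$ of $j$ indices,

$$(4)\qquad H_{j/k}(x_I,\eta)\ \ge\ H_1(x_I,\theta)\,\min_{i\le n}u(x_i,\theta)^j .$$

*Proof:* Let $K$ index the $k$ smallest values of $\ell(y_i,\eta)$. At least $k$ observations are unchanged, so for either criterion

$$\frac1k\sum_{i\in K}\ell(y_i,\eta)\le\max_{i\le n}\ell(x_i,\theta).$$

The set $K$ contains a set $I$ of $k-m=j$ unchanged indices. Write $\ell=-\ln(w^{1/j}s)-\ln u$, and discard on the left the nonnegative terms $-\ln u$ with index outside $I$. Multiplying by $-j$ and exponentiating gives

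$$H_{j/k}(x_I,\eta)\ge w(\theta)s(\theta)^j\min_iu(x_i,\theta)^j.$$

Finally, $w(\theta)s(\theta)^j\ge H_1(x_I,\theta)$. **Q.E.D.**

*Proof (of the theorem):* (a) Suppose that $T$ uniformly withstands $m$ replacements. There is $R$ such that every $\theta$ has a sample with $b(x,\theta)\le R$. If $n\le2m$, then (1) makes $\Theta$ bounded, contrary to (A). So $j\ge1$, and Lemma 1 gives $j\ge d$.

(b) Take $w$ from Lemma 2. The supremum inside (2) decreases with $R$. Hence, with probability one, $H_1(x_I,\cdot)$ vanishes at infinity for every $I$ of size $j$. The inequality $\max_{i\in I}\ell(x_i,\eta)\le M$ implies $H_1(x_I,\eta)\ge e^{-jM}$. This proves fullness.

Fix $\delta>0$. The mean of $u(X,\theta)^{-1/2}$ under $P_\theta$ is at most $C_{1/2}$. So there is $c>0$, free of $\theta$, such that $\min_iu(X_i,\theta)^j\ge c$ with probability at least $1-\delta$. By (2) and a union bound there is $R$, also free of $\theta$, such that with probability at least $1-\delta$,

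$$H_{j/k}(X_I,\eta)<c\,H_1(X_I,\theta)\qquad\text{whenever }|I|=j\text{ and }\rho(\eta,\theta)>R.$$

Suppose both events occur, and consider any modified sample. By Lemma 3, every parameter that does at least as well as $\theta$ lies within $R$ of $\theta$. The criterion is continuous, so minimizers exist, and $b(X,\theta)\le R$. **Q.E.D.**

## 4 The Breakdown Point of Equivariant Estimators

**Definition 3.** The family is a *transformation model* under a second countable locally compact group $G$ if the following hold.

- $G$ has a Borel action on $E$ with constant Jacobians: $\lambda(gA)=\chi(g)\lambda(A)$ for a continuous homomorphism $\chi:G\to(0,\infty)$.
- $G$ acts continuously and transitively on $\Theta$ by isometries. For a fixed $\theta_0$, the sets $U_r=\{g:\rho(g\theta_0,\theta_0)\le r\}$ are compact.
- $\psi(gx,g\theta)=\psi(x,\theta)/\chi(g)$.

An estimator is *equivariant* if $T(gy)=gT(y)$ for all $g$ and $y$.

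Every closed noncompact group of affine maps, applied to $N(0,I)$, generates such a model. For an equivariant estimator the law of $b(X,\theta)$ under $P_\theta^n$ is free of $\theta$. It therefore withstands $m$ replacements uniformly exactly when it does so at almost every sample.

Let $dg$ and $|\cdot|$ denote a right Haar measure. The *Haar weight* is the modular function, defined by

$$|gU_1|=w(g\theta_0)\,|U_1| .$$

The ratio $|gU_1|/|U_1|$ is a continuous homomorphism in $g$. It is trivial on the compact stabilizer of $\theta_0$, so $w$ is well defined. With this weight $\ell(gx,g\theta)-\ell(x,\theta)$ depends only on $g$, and both weighted estimators are equivariant.

If $G$ is unimodular, then $w=1$. If $G$ consists of a unimodular linear group together with all translations, then $w(g\theta_0)=\chi(g)$. In the location-scale model this is the factor $\sigma$ of restricted maximum likelihood.

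### 4.1 The Haar weight

**THEOREM 2.** Consider a transformation model satisfying (A) and (B). Let $w$ be the Haar weight and $j=n-2m$.

(a) Let $T$ be any equivariant estimator. At almost every $x$ at which $T$ withstands $m$ replacements, we have $j\ge1$, the functions $\ell(x_i,\cdot)$ are $j$-full, and $\mathrm{LME}_w(n-m)$ and $\mathrm{LTE}_w(n-m)$ also withstand $m$ replacements.

(b) If $w(g\theta_0)=\chi(g)^a$ with $0\le a<j$, the same holds with the weight omitted. This includes all unimodular groups.

(c) If $G$ is amenable, for instance solvable, the Haar weight has the property of Theorem 1(b).

Call $z\in E^j$ *regular* if $H_t(z,\cdot)$ vanishes at infinity for every $t$. By Lemma 3, if all $j$-point subsamples of $x$ are regular, the weighted estimators withstand $m$ replacements at $x$. Fullness follows as in section 3. Call a Borel set $A\subset E^j$ *wandering* if $\{g:gA\cap A\ne\emptyset\}$ is relatively compact.

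**LEMMA 4.** If

$$J_t(z)=\int_G\prod_{i=1}^je_t(z_i,g\theta_0)\,dg$$

is finite for $t=1,\frac12,\frac13,\dots$, then $z$ is regular. Almost every point of a wandering set is regular.

*Proof:* For $h\in gU_1$ we have $\psi_t(\cdot,g\theta_0)\le e_t(\cdot,h\theta_0)$. By the definition of $w$,

$$H_t(z,g\theta_0)\le\frac1{|U_1|}\int_{gU_1}\prod_ie_t(z_i,h\theta_0)\,dh .$$

As $g\theta_0$ tends to infinity, $gU_1$ leaves every compact set. The right side then tends to zero if $J_t(z)<\infty$. Monotonicity in $t$ gives the first assertion.

Since $e_t(gx,g\theta)=e_t(x,\theta)/\chi(g)$, a change of variables shows that, for Borel $\varphi\ge0$ and $C\subset G$,

$$(5)\qquad \int\varphi(z)\int_C\prod_ie_t(z_i,g\theta_0)\,dg\,d\lambda^j=\int\Big(\int_C\varphi(gz)\,dg\Big)\prod_ie_t(z_i,\theta_0)\,d\lambda^j .$$

Let $A$ be wandering, and let $D$ be the closure of $\{g:gA\cap A\neq\emptyset\}$. If $g_0z\in A$, then $\{g:gz\in A\}\subset Dg_0$, a set of measure $|D|$. Taking $\varphi=\mathbf 1_A$ and $C=G$ gives $\int_AJ_t\,d\lambda^j\le|D|\,C_t^{\,j}<\infty$. **Q.E.D.**

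*Proof (of the theorem):* (a) Equivariance gives $b(gx,g\theta)=b(x,\theta)$. If $n\le2m$, inequality (1) applied to $x$ and $gx$ shows that $b(x,\theta_0)=\infty$ for all $x$.

Let $j\ge1$, and put $A_M=\{z:r(z,\theta_0)<M\}$ with $r$ from Lemma 1. Suppose that $z$ and $gz$ both lie in $A_M$. They extend to samples $x$ and $x'$ with $b(x,\theta_0)<M$ and $b(x',\theta_0)<M$. The samples $gx$ and $x'$ agree in their first $j$ places, so (1) gives $\rho(g\theta_0,\theta_0)<2M$. Thus $A_M$ is wandering.

By Lemma 1(ii) and Lemma 4, $(x_1,\dots,x_j)$ is regular for almost every $x$ with $b(x,\theta_0)<\infty$. The same argument applies to each other set of $j$ indices.

(b) Put $\gamma=1-a/j\in(0,1]$. Since $s(g\theta_0)=s(\theta_0)/\chi(g)$, the weight is a constant multiple of $s^{-a}$. Hence $\big(\prod_i\psi_t(z_i,\theta)\big)^\gamma$ is a constant multiple of $H_{\gamma t}(z,\theta)$. For regular $z$ the unweighted product therefore vanishes at infinity. Apply Lemma 3 with weight $1$.

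(c) Let $j\ge d$. We show that almost every $z\in E^j$ is regular. Take $S$ from Lemma 1, as a function of the first $d$ coordinates. Given $\delta>0$, choose $M$ so that

$$\varphi_g(z)=\mathbf 1\{\rho(S(gz),g\theta_0)\le M\}$$

has $P_{\theta_0}^j$-mean at least $1-\delta$ for all $g$. Fix $g,z$ and write $g^{-1}S(gz)=g_0\theta_0$. Then $\varphi_{gh^{-1}}(hz)=1$ exactly when $h\in U_Mg_0^{-1}$. Thus

$$\int_G\varphi_{gh^{-1}}(hz)\,dh=|U_M| .$$

Amenability supplies probability measures $\mu_l$ on $G$ whose total variation distance from their right translates by $h$ tends to zero, uniformly for $h$ in compact sets. Put $\varphi^l=\int\varphi_g\,\mu_l(dg)$. For compact $C$,

$$\int_C\varphi^l(hz)\,dh\le|U_M|+o(1),$$

uniformly in $z$.

Let $\varphi$ be a weak-star limit of a subsequence of $\varphi^l$ in $L^\infty(\lambda^j)$. Apply (5) to $\varphi^l$, pass to the limit, and let $C$ increase to $G$. We obtain $\int\varphi J_t\,d\lambda^j\le|U_M|C_t^{\,j}$. Also $0\le\varphi\le1$ and $\int\varphi\,dP^j_{\theta_0}\ge1-\delta$. So $J_t$ is finite with probability at least $1-\delta$. Since $\delta$ is arbitrary, Lemma 4 applies almost everywhere. Equivariance gives the uniformity. **Q.E.D.**

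### 4.2 Algebraic groups

Let $\kappa(x)$ be the largest size of a subsample of $x$ whose pointwise stabilizer in $G$ is noncompact. Put

$$m(x)=\lfloor(n-\kappa(x)-1)/2\rfloor .$$

**THEOREM 3.** Consider a transformation model satisfying (A) and (B), with $E=\mathbb R^p$ and $G$ a real algebraic group of affine maps.

(a) No equivariant estimator withstands more than $m(x)$ replacements at $x$.

(b) For almost every $x$ and all $0\le m\le m(x)$, the Haar-weighted $\mathrm{LME}_w(n-m)$ and $\mathrm{LTE}_w(n-m)$ withstand $m$ replacements at $x$. The weight may be omitted under the condition of Theorem 2(b).

(c) There is a single equivariant estimator that withstands $m(x)$ replacements at every $x$ with $m(x)\ge0$.

(d) If $G$ is amenable, $d$ is the least $j$ for which almost every $j$-tuple has a compact stabilizer.

*Proof:* (a) This is the argument of Davies and Gather (2005), and it is valid in any transformation model. If $n-2m\le\kappa(x)$, apply (1) to $x$ and $gx$, with $g$ in the noncompact stabilizer. It gives $b(x,\theta_0)=\infty$.

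(b) Every semialgebraic equivalence relation has a semialgebraic set of representatives (van den Dries, 1998, Chapter 6). Let $Z_j$ be such a set for the orbits of $G$ in $E^j$. Let $D_M$ be the compact set of $g\in G$ for which the coefficients of $g$ and $g^{-1}$ are at most $M$ in absolute value. Put

$$A_{j,M}=D_M\cdot\{z\in Z_j:\text{the stabilizer of }z\text{ lies in }D_M\}.$$

These sets are semialgebraic and increase with the integer $M$. Their union consists of all $j$-tuples with compact stabilizer.

Suppose $ghz=h'z'$, with $h,h'\in D_M$ and $z,z'$ as in the definition of $A_{j,M}$. Then $z=z'$ and $h'^{-1}gh\in D_M$, so $g\in D_M^3$. Thus $A_{j,M}$ is wandering. By Lemma 4, almost every tuple with compact stabilizer is regular. If $m\le m(x)$, every subsample of size $n-2m$ has a compact stabilizer, which proves (b).

(c) Let $\beta(x)$ be the least $M$ such that each subsample $x_I$ with compact stabilizer lies in $A_{|I|,M}$. Given $y$, minimize the integer $\beta(g^{-1}x')$ over all $g\in G$ and all $x'$ that differ from $y$ in at most $m(x')$ places. Let $T(y)$ consist of the resulting points $g\theta_0$. This estimator is equivariant. Its error is Borel, because the conditions involved are semialgebraic for each value of $\beta$.

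Let $y$ differ from $x$ in at most $m(x)$ places, and put $M=\beta(x)$. A minimizing pair exists, and $\beta(g^{-1}x')\le M$. The samples $x$ and $x'$ agree on a set $I$ with

$$|I|\ge n-m(x)-m(x')>\min(\kappa(x),\kappa(x')).$$

Hence $x_I$ has a compact stabilizer. Both $x_I$ and $g^{-1}x_I$ lie in $A_{|I|,M}$, so $g\in D_M^3$. This compact set depends only on $x$.

(d) Combine (a) and (b) for $m=0$ with Theorem 2(c). **Q.E.D.**

Ties can often be removed. Suppose that $G$ has finitely many components and that the stabilizer of $\theta_0$ is a maximal compact subgroup. By Abels (1974), every locally compact proper $G$-space with paracompact orbit space then has a continuous equivariant map to $\Theta$. Apply this to the nonempty compact subsets of $\Theta$ with the Hausdorff metric. Replacing a nonempty bounded $T(y)$ by the image of its closure gives a point-valued equivariant estimator that withstands as many replacements.

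For unimodular $G$, the proof shows that the likelihood vanishes at infinity at almost every sample with compact stabilizer. For normal models and complex semisimple groups this also follows from the stability criterion of Popov (1970), through the correspondence of Améndola et al. (2021).

Algebraicity cannot be dropped. Let $G=SL_2(\mathbb Z)$ act on $N(0,I)$ in the plane. Then $w=\chi=1$ and $\kappa(x)=0$ almost everywhere. If $x_1$ has irrational slope, Euclid's algorithm produces $g_l\in G$ with $g_lx_1\to0$. The parameters $g_l^{-1}\theta_0$ tend to infinity, while $\psi(x_1,g_l^{-1}\theta_0)\to1/(2\pi)$. So $1$-fullness fails. By Theorem 2(a), for odd $n$ an equivariant estimator can reach the fixed-point bound $m(x)=(n-1)/2$ only on a null set.

## 5 The MVE and MCD estimators

In both applications we use that the affine stabilizer of $j$ points is conjugate to the linear stabilizer of their $j-1$ differences from the first point.

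### 5.1 Vector observations

Consider all nondegenerate normal laws on $\mathbb R^p$. The affine maps with lower triangular linear part form a solvable algebraic group that acts transitively on them. The stabilizer of $p+1$ points in general position is trivial. That of $p$ points is noncompact, since large multiples of a vector orthogonal to their differences can be added to the last row of the identity matrix. By Theorem 3(d), $d=p+1$.

The bound $\lfloor(n-p+1)/2\rfloor/n$ of Davies (1987) therefore holds for the uniform breakdown point of every estimator of location and scatter, equivariant or not. For the full affine group $w=\chi$. By Theorem 3(b), the unweighted estimators, which are MVE and MCD, attain the bound.

### 5.2 Matrix observations

Let the observations be normal $q\times q$ matrices, $q\ge3$, with arbitrary mean and with covariance a Kronecker product of row and column covariances. Let $n\ge4$. The model is generated by the maps $X\mapsto AXB'+C$, and again $w=\chi$.

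Three observations give two differences $X_1,X_2$, almost surely invertible. The equations $AX_iB'=X_i$ hold exactly when

$$A\text{ commutes with }Y=X_1X_2^{-1},\qquad B'=X_1^{-1}A^{-1}X_1 .$$

Almost surely $Y$ has distinct eigenvalues. Since $q\ge3$, the space $\mathbb R^q$ splits into two nonzero $Y$-invariant subspaces. Scaling one of them shows that the stabilizer is noncompact. With four observations, $A$ commutes with two generic matrices and is scalar, so the stabilizer is trivial.

Thus $\kappa=3$ almost surely. The unweighted estimators have breakdown point $\lfloor(n-2)/2\rfloor/n$, the value obtained for the matrix MCD by Mayrhofer, Radojičić and Filzmoser (2025). By Theorem 3(a), no equivariant estimator does better.

Now restrict $A$ and $B$ to be lower triangular, as James and Stein (1961) did in estimating a covariance matrix. This subgroup is solvable and still transitive.

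- For two observations the stabilizer remains noncompact. Write the difference as $LU$, with $L$ lower and $U$ upper triangular. Then take $A=LDL^{-1}$ and $B'=U^{-1}D^{-1}U$ with $D$ diagonal.
- For three observations it is trivial. The last coordinate vector is an eigenvector of $A$ and is almost surely cyclic for $Y$. Since $A$ commutes with $Y$, it must be scalar.

Hence $d=3$, and the best uniform breakdown point among all estimators is $\lfloor(n-1)/2\rfloor/n$. It is attained by $\mathrm{LME}_w$ and $\mathrm{LTE}_w$ with the Haar weight of the triangular group,

$$w=\prod_{i=1}^q(a_{ii}b_{ii})^{2i-1}.$$

Here $a_{ii}$ and $b_{ii}$ are the diagonal entries of the two Cholesky factors. The translations contribute $q$ to each exponent, and the triangular part contributes $2i-q-1$.

For odd $n$, these weighted estimators withstand one more outlier than any estimator that is equivariant under the full group. The unweighted LME and LTE are equivariant under that group, so the weight in Theorem 1 cannot be omitted.

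## References

[1] Aaronson, J. (1997). *An Introduction to Infinite Ergodic Theory*. American Mathematical Society, Providence.

[2] Abels, H. (1974). "Parallelizability of proper actions, global K-slices and maximal compact subgroups", *Math. Ann.*, 212, pp. 1–19.

[3] Améndola, C., Kohn, K., Reichenbach, P. and Seigal, A. (2021). "Invariant theory and scaling algorithms for maximum likelihood estimation", *SIAM J. Appl. Algebra Geom.*, 5, pp. 304–337.

[4] Bondar, J.V. and Milnes, P. (1981). "Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups", *Z. Wahrsch. Verw. Gebiete*, 57, pp. 103–128.

[5] Davies, P.L. (1987). "Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices", *Ann. Statist.*, 15, pp. 1269–1292.

[6] Davies, P.L. and Gather, U. (2005). "Breakdown and groups" (with discussion), *Ann. Statist.*, 33, pp. 977–1035.

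[7] Donoho, D.L. and Liu, R.C. (1988). "The 'automatic' robustness of minimum distance functionals", *Ann. Statist.*, 16, pp. 552–586.

[8] van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

[9] Eaton, M.L. (1989). *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics, Hayward.

[10] He, X. and Simpson, D.G. (1993). "Lower bounds for contamination bias: globally minimax versus locally linear estimation", *Ann. Statist.*, 21, pp. 314–337.

[11] James, W. and Stein, C. (1961). "Estimation with quadratic loss", *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, 1, pp. 361–379.

[12] Mayrhofer, M., Radojičić, U. and Filzmoser, P. (2025). "Robust covariance estimation and explainable outlier detection for matrix-valued data", *Technometrics*, 67.

[13] Müller, C.H. and Neykov, N.M. (2003). "Breakdown points of trimmed likelihood estimators and related estimators in generalized linear models", *J. Statist. Plann. Inference*, 116, pp. 503–519.

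[14] Neykov, N.M. and Neytchev, P.N. (1990). "A robust alternative of the ML estimators", *COMPSTAT'90, Short Communications*, Dubrovnik, pp. 99–100.

[15] Popov, V.L. (1970). "Stability criteria for the action of a semisimple group on a factorial manifold", *Math. USSR Izv.*, 4, pp. 527–535.

[16] Rousseeuw, P.J. (1984). "Least median of squares regression", *J. Amer. Statist. Assoc.*, 79, pp. 871–880.

[17] Vandev, D.L. (1993). "A note on breakdown point of the least median of squares and least trimmed estimators", *Statist. Probab. Lett.*, 16, pp. 117–119.

[18] Vandev, D.L. and Neykov, N.M. (1993). "Robust maximum likelihood in the Gaussian case". In: *New Directions in Statistical Data Analysis and Robustness*, S. Morgenthaler, E. Ronchetti and W.A. Stahel (eds.), Birkhäuser, Basel.

[19] Vandev, D.L. and Neykov, N.M. (1998). "About regression estimators with high breakdown point", *Statistics*, 32, pp. 111–129.
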